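\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\lip}{\mathtt{1Lip}}
\newcommand{\dgh}{d_{\mathrm{GH}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Approximate Capture\\ in Gromov--Hausdorff Close Geodesic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yufereva proved that, in the Lion and Man game with a finite time horizon, the capture radius is stable under Gromov--Hausdorff perturbations of a compact geodesic space. We give a short proof of this theorem with a smaller constant. If two geodesic spaces are at Gromov--Hausdorff distance at most $\varepsilon\in(0,1)$ and Lion can guarantee $\alpha$-capture by time $T$ in one of them, then he can guarantee $\bigl(\alpha+(4T+6)\sqrt{\varepsilon}\bigr)$-capture by time $T$ in the other. The proof copies a trajectory into the other space at a slightly reduced pace, and its only tool is the triangle inequality.
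\end{abstract}

\section*{Introduction}

In the Lion and Man game, a pursuer and an evader move in a metric space, each with speed at most one. The pursuer tries to come within a given distance $\alpha$ of the evader by a given time $T$. One would like to replace a complicated space by a simpler approximation, such as a finite metric graph. This is justified by the following theorem of Yufereva \cite[Theorem~1]{Y}:

\smallskip\noindent
\emph{Suppose that $0<\alpha<1$, $0<\varepsilon<\alpha^2$, and two compact geodesic spaces are at Gromov--Hausdorff distance at most $\varepsilon$. If $\alpha$-capture by time $T$ can be guaranteed in one of them, then $\bigl(\alpha+(20T+8)\sqrt{\varepsilon}\bigr)$-capture by time $T$ can be guaranteed in the other.}

\smallskip
The purpose of this note is to simplify the proof. We keep the plan of \cite{Y}, which is a metric counterpart of the guidance method of Krasovskii and Subbotin \cite{KS}. Lion copies Man's trajectory into the other space, applies his winning strategy there, and copies the response back. The difficulty is that each copy must obey the speed limit and must not depend on the future.

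The proof in \cite{Y}, the only earlier one known to us, matches finite nets in the two spaces, bounds the distortion of the resulting maps, and produces the copies by greedy pursuit. The lag of this pursuit is estimated by an induction with two cases. All of these steps are replaced here by one observation. Moving two points by at most $r$ each increases their distance by at most $2r$. So if we sample a trajectory every $\beta-2r$ units of time and move the samples by at most $r$ into the other space, then a player there can \emph{visit} them exactly, one every $\beta$ units of time. Nothing has to be pursued, and the lag can be read off from the two timetables. Compactness is not needed, and $20T+8$ drops to $4T+6$.

Joining the images of sample points by geodesics is a standard device. M\'emoli and Okutan \cite[Lemma~3.5]{MO} use it to transfer paths between Gromov--Hausdorff close spaces, with no constraint on speed or on anticipation. In pursuit games, Bollob\'as, Leader and Walters \cite{BLW} pass between continuous and discrete time at the cost of one step. Abel et al.\ \cite{A} transfer strategies by rounding sampled positions and interpolating, at the cost of a change in the ratio of the players' speeds. In the present setting the speeds are fixed, and we pay for the rounding with a growing delay.

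Section~\ref{sec-prelim} fixes the definitions, Section~\ref{sec-results} states the theorem, and Section~\ref{sec-proofs} proves it. The proof uses no outside results.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Lion and Man game}

We use the rules of \cite{Y}. For a metric space $X$, the players' admissible trajectories form the set $\lip(X)$ of 1-Lipschitz curves $[0,\infty)\to X$. Given metric spaces $A,B$ and a number $\beta>0$, we call a map $F\colon\lip(A)\to\lip(B)$
\begin{itemize}
\item \emph{non-anticipative} if, for each $\tau\geq0$, curves that agree on $[0,\tau]$ have images that agree on $[0,\tau]$;
\item \emph{$\beta$-stepwise} if, for each integer $n\geq0$, curves that agree on $[0,n\beta]$ have images that agree on $[0,(n+1)\beta]$.
\end{itemize}
A $\beta$-stepwise map is non-anticipative: take $n=\lfloor\tau/\beta\rfloor$.

\begin{definition}
Let $(X,\rho)$ be a metric space. We say that \emph{there are $(X,\rho,\alpha,T)$-winning strategies} if for each $L_0\in X$ there is a non-anticipative map $\mathfrak{s}\colon\lip(X)\to\lip(X)$ such that every $M\in\lip(X)$ satisfies
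\[
\mathfrak{s}(M)(0)=L_0
\qquad\text{and}\qquad
\inf_{t\in[0,T]}\rho\bigl(\mathfrak{s}(M)(t),M(t)\bigr)\leq\alpha .
\]
\end{definition}

\subsection{Geodesic spaces and the distance between them}

A \emph{geodesic path} is an isometric embedding of a segment $[0,l]$, $l\geq0$. A metric space is \emph{geodesic} if any two of its points are the endpoints of such a path.

\begin{definition}[{\cite[Definition~7.3.10]{BBI}}]
\label{def-gh}
The \emph{Gromov--Hausdorff distance} $\dgh(\tilde X,X)$ is the infimum of the numbers $r>0$ for which $\tilde X$ and $X$ embed isometrically in a common metric space so that every point of either one is within distance $r$ of some point of the other.
\end{definition}

\section{Results}
\label{sec-results}

\begin{theorem}
\label{th-main}
Let $(\tilde X,\tilde\rho)$ and $(X,\rho)$ be geodesic spaces with $\dgh(\tilde X,X)\leq\varepsilon$, where $0<\varepsilon<1$, and let $\alpha,T>0$. If there are $(\tilde X,\tilde\rho,\alpha,T)$-winning strategies, then there are $\bigl(X,\rho,\alpha+(4T+6)\sqrt{\varepsilon},T\bigr)$-winning strategies. The latter can be chosen $2\sqrt{\varepsilon}$-stepwise.
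\end{theorem}

\begin{remark}
This contains \cite[Theorem~1]{Y}, since there $\varepsilon<\alpha^2<1$, and $4T+6<20T+8$. It also gives the $\sqrt{\varepsilon}$-stepwise strategies of \cite[Remark~2]{Y}. Indeed, a $2\sqrt{\varepsilon}$-stepwise map is $\sqrt{\varepsilon}$-stepwise, as one sees by using its defining property with $\lfloor n/2\rfloor$ in place of $n$.
\end{remark}

For a compact geodesic space $(X,\rho)$, let $a_T(X)$ be the infimum of those $\alpha>0$ for which there are $(X,\rho,\alpha,T)$-winning strategies. It is at most the diameter of $X$. Applying the theorem in both directions, we recover the approximation by graphs discussed in \cite[Section~2]{Y}.

\begin{corollary}
Let $T>0$. If $X$ and $\tilde X$ are compact geodesic spaces and $\dgh(\tilde X,X)\leq\varepsilon\in(0,1)$, then $|a_T(X)-a_T(\tilde X)|\leq(4T+6)\sqrt{\varepsilon}$. In particular, $a_T(G_n)\to a_T(X)$ for any finite connected metric graphs $G_n$ with $\dgh(G_n,X)\to0$.
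\end{corollary}

\section{Proofs}
\label{sec-proofs}

Subsection~\ref{ssec-copy} shows how to copy a trajectory, and Subsection~\ref{ssec-proof} does this once for each player.

\subsection{Copying}
\label{ssec-copy}

\begin{lemma}
\label{lem-copy}
Let $A$ and $B$ be subspaces of a metric space $(Z,d)$, with $B$ geodesic, and let $0<2r\leq\beta$. Let $f\colon A\to B$ be any map with $d(a,f(a))\leq r$ for all $a\in A$. Then there is a $\beta$-stepwise map $F\colon\lip(A)\to\lip(B)$ such that, for all $\gamma\in\lip(A)$ and $t\geq0$,
\[
F(\gamma)(0)=f(\gamma(0))
\qquad\text{and}\qquad
d\bigl(F(\gamma)(t),\gamma(t)\bigr)\leq\beta+r+\frac{2rt}{\beta}.
\]
\end{lemma}

\begin{proof}
Fix in advance a geodesic path in $B$ for each ordered pair of its points. Given $\gamma$, put
\[
s_n=n(\beta-2r),\qquad b_n=f(\gamma(s_n))\qquad(n=0,1,2,\dots),
\]
and $b_{-1}=b_0$. On $[n\beta,(n+1)\beta]$, let $F(\gamma)$ run at constant speed along the chosen path from $b_{n-1}$ to $b_n$. This curve starts at $f(\gamma(0))$, and it is 1-Lipschitz because
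\[
d(b_{n-1},b_n)\leq r+(\beta-2r)+r=\beta .
\]
Its restriction to $[0,(n+1)\beta]$ depends only on the values of $\gamma$ at the times $s_0,\dots,s_n\in[0,n\beta]$, so $F$ is $\beta$-stepwise. Finally, if $t\in[n\beta,(n+1)\beta]$, then $n\leq t/\beta$ and
\begin{align*}
d\bigl(F(\gamma)(t),\gamma(t)\bigr)
&\leq d\bigl(F(\gamma)(t),b_n\bigr)+d\bigl(b_n,\gamma(s_n)\bigr)+d\bigl(\gamma(s_n),\gamma(t)\bigr)\\
&\leq\bigl((n+1)\beta-t\bigr)+r+(t-s_n)=\beta+r+2rn.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}
\label{ssec-proof}

Put $\beta=2\sqrt{\varepsilon}$ and $r=\min\{2\varepsilon,\sqrt{\varepsilon}\}$. Then $2r\leq\beta$, and $r>\varepsilon$ because $0<\varepsilon<1$. By Definition~\ref{def-gh}, we may regard $X$ and $\tilde X$ as subspaces of one metric space $(Z,d)$ and choose maps $\tilde f\colon X\to\tilde X$ and $f\colon\tilde X\to X$ that move each point by at most $r$.

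\paragraph{Lion's strategy.}
Fix $L_0\in X$ and put $\tilde L_0=\tilde f(L_0)$. Since $d(\tilde L_0,L_0)\leq r$, we may choose $f$ so that $f(\tilde L_0)=L_0$. Let $\tilde F$ and $F$ be the maps given by Lemma~\ref{lem-copy} for $\tilde f$ and $f$, and let $\tilde{\mathfrak{s}}$ be a winning strategy in $\tilde X$ with initial position $\tilde L_0$. Define
\[
\mathfrak{s}=F\circ\tilde{\mathfrak{s}}\circ\tilde F\colon\lip(X)\to\lip(X).
\]
The maps $\tilde F$ and $\tilde{\mathfrak{s}}$ are non-anticipative and $F$ is $\beta$-stepwise. Hence $\mathfrak{s}$ is $\beta$-stepwise, and in particular non-anticipative. All its trajectories start at $f(\tilde L_0)=L_0$.

\paragraph{Estimates.}
Given $M\in\lip(X)$, write $\tilde M=\tilde F(M)$, $\tilde L=\tilde{\mathfrak{s}}(\tilde M)$ and $L=F(\tilde L)=\mathfrak{s}(M)$. For $t\in[0,T]$, Lemma~\ref{lem-copy} bounds both $d(\tilde M(t),M(t))$ and $d(L(t),\tilde L(t))$ by
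\[
\beta+r+\frac{2rT}{\beta}
\leq2\sqrt{\varepsilon}+\sqrt{\varepsilon}+\frac{4\varepsilon T}{2\sqrt{\varepsilon}}
=(2T+3)\sqrt{\varepsilon}.
\]
The triangle inequality in $Z$ now gives
\begin{align*}
\inf_{t\in[0,T]}\rho\bigl(L(t),M(t)\bigr)
&\leq\inf_{t\in[0,T]}\tilde\rho\bigl(\tilde L(t),\tilde M(t)\bigr)+2(2T+3)\sqrt{\varepsilon}\\
&\leq\alpha+(4T+6)\sqrt{\varepsilon},
\end{align*}
as required. \qed

\end{document}
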